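# Minimax rates in partially identified moment models: a max-flow min-cut theorem for polynomial moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the variables in a moment condition are recorded in $T$ separate samples, the sharp identified set is described by optimal transport. We determine how fast the set of feasible moment values can be estimated, for every nonconstant moment function that is polynomial in the data, with $T$ fixed and unrestricted marginals on compact boxes. The answer depends on one integer $r$, given by a min-cut formula in the ranks of the cross derivatives of the moment function. The minimax Hausdorff risk is of order $n^{-1/2}$ if $r\le3$, and is $n^{-2/r+o(1)}$ if $r\ge4$, whatever the dimension of the data. The plug-in estimator attains these rates. A confidence region with finite-sample coverage excludes, at the same rates, parameter values that violate the moment conditions. With two samples, the worst-case bias of the entropically regularized transport value is $(r/2+o(1))\,\varepsilon\log(1/\varepsilon)$. The estimation and inference bounds extend to moment functions built from smooth link functions, with $r$ replaced by its largest value over the links.

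## 1 Introduction

Economic restrictions often involve variables that no single dataset records together. Consumption in adjacent years may come from different households, and each unit in an experiment reveals only one potential outcome. Suppose that a parameter satisfies
$$
\mathbb E_{\pi_0}[\phi(X_1,\dots,X_T,\theta_0)]=0,
$$
and that we observe a separate sample of size $n$ from each marginal $\mu_t$ of $\pi_0$. A value $\theta$ is compatible with the marginals exactly when the origin belongs to
$$
\mathcal M(\theta)=\{\mathbb E_\pi\phi(X,\theta):\ \pi\text{ has marginals }\mu_1,\dots,\mu_T\}.
$$

Franguridi and Liu (2025) develop estimation and inference for this model when $T=2$. For Lipschitz moment functions of $d$-dimensional data with $d\ge3$, they bound the sampling error by $O_p(n^{-1/d})$. Their test gains a root-$n$ limit by holding an entropic penalty fixed, which enlarges the identified set. They leave $T>2$ for future work. This raises a basic question: for a given moment function, how accurately can the sharp set itself be learned?

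As a toy example, suppose that six variables are recorded in each of $T\ge4$ periods. The parameter is the mean of a sum of products, each pairing a variable with one from an adjacent period. There are three products for each adjacent pair, and no variable is used twice. Our results show that the sharp bounds can be estimated at rate $n^{-1/2}$. Now add three products linking the last period to the first. The best possible rate falls to $n^{-1/3+o(1)}$, although the data are unchanged and no pair of periods interacts in more than three directions.

The explanation is a cut formula. Divide the samples into two groups, and compute the rank of the cross derivatives of $u'\phi$ between the groups. For each pair of samples, take the smallest rank among the divisions that separate them. We call the largest resulting number the *bottleneck rank* $r$. In the example it rises from 3 to 6.

Our results are for fixed $T$ and arbitrary marginals on compact boxes.

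First, for every nonconstant polynomial moment function, the minimax risk for $\mathcal M(\theta)$ is of order $n^{-1/2}$ when $r\le3$, and is $n^{-2/r+o(1)}$ when $r\ge4$. The ranks may vary from point to point, and the moment function need not depend on low-dimensional summaries of the data.

Second, the upper bound extends to moment functions assembled from polynomials and $C^\infty$ links, with $r$ replaced by its largest value over all choices of the links. The lower bound holds for every nonconstant $C^2$ moment function.

Third, for $T=2$ and polynomial moments, the sampling bound is uniform in the entropic penalty. The worst-case coefficient of $\varepsilon\log(1/\varepsilon)$ in the regularization bias is exactly $r/2$.

Finally, a split-sample confidence region has finite-sample coverage and attains the same rates without knowledge of $r$. When the parameter is the mean of a polynomial, no uniformly valid region has a better exponent.

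The upper bound rests on an algebraic argument. We show that the exponential of a polynomial cost with a degenerate mixed Hessian satisfies linear differential equations in one group of variables alone. The proof works modulo a large prime. The equations limit the rank of entrywise powers of the cost matrix, and Chebyshev polynomials turn this limit into an entropy bound for the dual potentials.

**Related literature.** First, we build on transport characterizations of identified sets, in particular Fan, Park, Pass and Shi (2025) and Franguridi and Liu (2025). Costa and Gunsilius (2026) develop a related entropic method with many marginals. Our test uses the device of Ji, Lei and Spector (2023), who evaluate estimated dual potentials on held-out data. Our contribution to it is the rate.

Second, the rate $n^{-2/d}$ for smooth costs is due to Chizat et al. (2020) and Manole and Niles-Weed (2024); see Kato and Wang (2026) for recent refinements. The closest result is that of Hundrieser, Staudt and Munk (2024), who replace $d$ by the smaller intrinsic dimension of the two marginals. With several marginals, Gao, Ge and Qian (2024) study quadratic costs and ask for minimax rates under general costs. We find the exponent for each polynomial cost.

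Third, Pass (2012) relates cross derivatives to the dimension of optimal plans, and Nenna and Pegon (2024) use them to bound the entropic bias from below. The upper bounds in that paper and in Carlier, Pegon and Tamanini (2023) depend on the dimension. Ours depends on the rank.

Finally, several techniques are borrowed. Reduction of the Weyl algebra modulo a prime follows Tsuchimoto (2005) and Belov-Kanel and Kontsevich (2007). Bounding a near-identity matrix through the rank of entrywise polynomials follows Alon (2009). The uncrossing of cuts goes back to Gomory and Hu (1961). Our matrix max-flow lemma is a version, for symmetric blocks, of results in Lovász (1989) and Avestimehr, Diggavi and Tse (2011). The cut formula was suggested by an analogous theorem for tensors in Vrana and Christandl (2017). The lower bound uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and Niles-Weed and Rigollet (2022).

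Section 2 sets up the model. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are in Appendix A.

## 2 Setup and partial identification

### 2.1 Model and sharp identified set

Let $X_t$ take values in $\mathcal X_t=[0,1]^{d_t}$ for $t\in[T]=\{1,\dots,T\}$, where $T\ge2$, and put $\mathcal X=\prod_t\mathcal X_t$. Other boxes are handled by rescaling. Write $\mu=(\mu_1,\dots,\mu_T)$ for the marginals and $\Pi(\mu)$ for their couplings. A supremum over $\mu$ runs over all Borel probability measures on these boxes. The moment function takes values in $\mathbb R^p$, whose closed unit ball is $\mathbb B$. The parameter space $\Theta$ is a compact subset of a Euclidean space.

**Assumption 1.** Each component of $\phi(\cdot,\theta)$ is a polynomial of degree at most $m$, with coefficients that are Lipschitz in $\theta$.

As in Franguridi and Liu (2025), define
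$$
c_\theta(u)=\min_{\pi\in\Pi(\mu)}\mathbb E_\pi[u'\phi(X,\theta)],\qquad D(\theta)=\max_{u\in\mathbb B}c_\theta(u).
$$
The set $\mathcal M(\theta)$ is compact and convex, and $D(\theta)$ is its distance from the origin. The sharp identified set is $\Theta_I=\{\theta\in\Theta:D(\theta)=0\}$.

In the *mean model*, $\phi(x,\theta)=\psi(x)-\theta$ and $\Theta$ contains the convex hull of $\psi(\mathcal X)$. Then $\Theta_I$ is a translate of $\mathcal M(\theta)$, and $D(\theta)=d(\theta,\Theta_I)$.

### 2.2 Bottleneck rank

For a $C^2$ function $c$ and a set $S\subseteq[T]$, let
$$
\rho_c(S;x)=\operatorname{rank}\frac{\partial^2c(x)}{\partial x_S\,\partial x_{S^c}'}.
$$
The bottleneck rank of $c$ is
$$
r(c)=\max_{x\in\mathcal X}\ \max_{s\ne t}\ \min_{S:\ s\in S,\ t\notin S}\rho_c(S;x). \tag{1}
$$
Set $r(\theta)=\max_{u\in\mathbb B}r(u'\phi(\cdot,\theta))$ and $r=\max_{\theta\in\Theta}r(\theta)$.

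For a polynomial, all the ranks are maximal outside a proper algebraic set. Hence $r(\theta)$ is found, with probability one, by evaluating one Hessian at a uniformly drawn $(u,x)$. When $T=2$, $r(c)$ is the largest rank of the mixed Hessian.

### 2.3 Toy example

Take a multigraph on $[T]$. Give $X_t$ one coordinate $x_{t,e}$ for each edge $e$ at $t$, and let
$$
\psi(x)=\sum_{e=\{s,t\}}x_{s,e}\,x_{t,e}.
$$
Then $\rho_\psi(S;x)$ is the number of edges leaving $S$. By Menger's theorem, $r$ is the largest number of edge-disjoint paths between two vertices. A chain of triple edges has $r=3$, and a cycle of triple edges has $r=6$. This is the example from the introduction.

Indirect links also count. Join each of two samples to each of $k\ge2$ others by a single edge. The first two samples never appear in the same term, and every pairwise cross derivative has rank at most one. Nevertheless $r=k$.

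## 3 Estimation and inference

We observe $T$ independent i.i.d. samples of size $n$, with empirical distributions $\hat\mu_t$. A hat denotes an object computed from these distributions. For $\gamma>0$, put
$$
b_n(r,\gamma)=\begin{cases}n^{-1/2},&r\le3,\\ n^{-2/r+\gamma},&r\ge4.\end{cases}
$$
Constants may depend on $\phi$, $\Theta$, $T$, the dimensions and $\gamma$. They never depend on $\mu$ or $n$.

### 3.1 Estimation

The Hausdorff distance $d_H$ satisfies
$$
|\hat D(\theta)-D(\theta)|\le\max_{u\in\mathbb B}|\hat c_\theta(u)-c_\theta(u)|=d_H\big(\hat{\mathcal M}(\theta),\mathcal M(\theta)\big).
$$

**Theorem 1 (Upper bound).** *Under Assumption 1, for every $\gamma>0$ there is a constant $C$ such that*
$$
\sup_\mu\ \mathbb E\sup_{\theta\in\Theta}d_H\big(\hat{\mathcal M}(\theta),\mathcal M(\theta)\big)\le C\,b_n(r,\gamma).
$$

*Proof.* See Appendices A.1–A.3. ∎

**Theorem 2 (Lower bound).** *Fix $\theta$. Suppose that $\phi(\cdot,\theta)$ is $C^2$ near $\mathcal X$ and is not constant on $\mathcal X$. If $r(\theta)\le4$, let $\delta_n$ be any positive sequence that is $o(n^{-1/2})$. Otherwise let $\delta_n=n^{-2/r(\theta)-\gamma}$ with $\gamma>0$. Then there is a unit vector $u$ such that*
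$$
\liminf_{n\to\infty}\ \inf_{\tilde c}\ \sup_\mu\ \Pr\big(|\tilde c-c_\theta(u)|>\delta_n\big)\ge\tfrac12,
$$
*where the infimum is over all estimators.*

*Proof.* See Appendix A.4. ∎

A set estimator $\tilde{\mathcal M}$ yields the estimator $\inf_{z\in\tilde{\mathcal M}}u'z$ of $c_\theta(u)$, whose error is at most the Hausdorff error. Applying Theorem 1 with $\Theta=\{\theta\}$ therefore gives our main result.

**Corollary 1 (Minimax rate).** *If $\phi(\cdot,\theta)$ is polynomial and nonconstant, then as $n\to\infty$,*
$$
\inf_{\tilde{\mathcal M}}\ \sup_\mu\ \mathbb E\,d_H\big(\tilde{\mathcal M},\mathcal M(\theta)\big)\quad
\begin{cases}\asymp n^{-1/2},&r(\theta)\le3,\\ =n^{-2/r(\theta)+o(1)},&r(\theta)\ge4.\end{cases}
$$
*In the mean model, this is the minimax risk for $\Theta_I$.*

For an implicitly defined parameter, let $\hat\Theta_I=\{\hat D\le\eta_n\}$, where $b_n(r,\gamma)=o(\eta_n)$. By Theorem 1, $\Theta_I\subseteq\hat\Theta_I\subseteq\{D\le2\eta_n\}$ with probability tending to one, uniformly in $\mu$.

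Many moment functions contain logistic, exponential or power transformations. To cover them, define a *specification* as a finite list of variables, each of which is one of the following:

- a coordinate of $x$ or $\theta$;
- a fixed polynomial in earlier variables;
- a *link* applied to a designated list of earlier variables.

The components of $\phi$ are among the variables. Repeated uses of one function count as separate links. Let $\bar r$ be the largest value of $r$ obtained when the links range over polynomials of degree at most two.

**Theorem 3 (Smooth links).** *Suppose that $\phi$ is given by a specification whose links are $C^\infty$ functions on Euclidean spaces. Then $r\le\bar r$. Moreover, Theorem 1 and Theorem 5(i)–(ii) below hold without Assumption 1, with $\bar r$ in place of $r$.*

*Proof.* See Appendix A.5. ∎

By Theorem 2, this exponent is exact for every nonconstant such model with $r=\bar r$. In particular, it is exact in the worst case over the links.

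### 3.2 Entropic regularization

For $T=2$ and $\varepsilon\ge0$, define
$$
c_{\theta,\varepsilon}(u)=\min_{\pi\in\Pi(\mu)}\big\{\mathbb E_\pi[u'\phi(X,\theta)]+\varepsilon\operatorname{KL}(\pi\,\|\,\mu_1\otimes\mu_2)\big\}.
$$

**Theorem 4 (Sampling error and bias).** *Let $T=2$ and $\gamma>0$, and let Assumption 1 hold.*

*(i) The sampling error satisfies*
$$
\sup_\mu\ \mathbb E\sup_{\varepsilon\ge0,\ u\in\mathbb B,\ \theta\in\Theta}|\hat c_{\theta,\varepsilon}(u)-c_{\theta,\varepsilon}(u)|\le C\,b_n(r,\gamma).
$$

*(ii) The bias satisfies*
$$
\lim_{\varepsilon\downarrow0}\ \sup_{\mu,\ u\in\mathbb B,\ \theta\in\Theta}\ \frac{c_{\theta,\varepsilon}(u)-c_\theta(u)}{\varepsilon\log(1/\varepsilon)}=\frac r2 .
$$

*Proof.* See Appendix A.6. ∎

Under their weaker Lipschitz condition, Franguridi and Liu (2025, Theorems 2 and 3) obtain $n^{-1/d}$ for the sampling error when $d\ge3$, and the coefficient $d$ for the bias. Their bias bound has explicit constants, and ours does not.

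### 3.3 Inference

Let $n$ be even, and let $M$ bound $\|\phi\|$ on $\mathcal X\times\Theta$. Split each sample in half. To test $\theta\in\Theta_I$ at level $\alpha$, proceed as follows.

1. On the first halves, find a maximizer $\hat u$ of the empirical value $\hat c_\theta(u)$. Solve the corresponding dual linear program to obtain potentials $\hat f_1,\dots,\hat f_T$ on the sample points. Break ties measurably.
2. For $t=1,\dots,T$ in turn, redefine $\hat f_t$ on all of $\mathcal X_t$ by
$$
\hat f_t(x_t)=\min_{x_{-t}}\Big\{\hat u'\phi(x,\theta)-\sum_{j\ne t}\hat f_j(x_j)\Big\},
$$
where each $x_j$ ranges over the current domain of $\hat f_j$.
3. Let $S_n(\theta)$ be the sum over $t$ of the average of $\hat f_t$ on the second half of sample $t$. Reject if $S_n(\theta)>q_n$, where $q_n=2M\sqrt{T\log(1/\alpha)/n}$.

Let $\mathrm{CR}_n$ be the set of values that are not rejected. The supremum of $D$ over an empty set is taken to be zero, and expectations are outer expectations where necessary.

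**Theorem 5 (Confidence region).** *Let Assumption 1 hold, and fix $\alpha\in(0,1/2)$ and $\gamma>0$.*

*(i) For every even $n$, every $\mu$ and every $\theta\in\Theta_I$, we have $\Pr(\theta\in\mathrm{CR}_n)\ge1-\alpha$.*

*(ii) We have $\sup_\mu\mathbb E\sup_{\theta\in\mathrm{CR}_n}D(\theta)\le C\,b_n(r,\gamma)$, where $C$ may depend on $\alpha$.*

*(iii) In the mean model with nonconstant $\psi$, take $\delta_n$ as in Theorem 2. Every sequence of regions $R_n$ with the coverage property in (i) satisfies*
$$
\liminf_n\ \sup_\mu\ \Pr\Big(\sup_{\theta\in R_n}d(\theta,\Theta_I)>\delta_n\Big)\ge\tfrac12-\alpha.
$$

*Proof.* See Appendix A.7. ∎

The critical value is conservative. The optimality in (iii) concerns the rate only.

## 4 Illustrative examples

### 4.1 Euler equation with many cross-sections

Let $X_t=(C_t,Z_t)$ contain consumption, bounded away from zero, and any number of instruments. Treat the returns $R_t$ as given constants, and consider the pooled moment
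$$
\phi=\sum_{t<T}Z_t\big\{\beta R_{t+1}(C_{t+1}/C_t)^{-\sigma}-1\big\}.
$$
Regard each component of each summand as a link in $(X_t,C_{t+1},\beta,\sigma)$, extended smoothly beyond the relevant range. Only the $t$-th summand crosses the cut $\{1,\dots,t\}$, and it does so through the scalar $C_{t+1}$. These cuts separate every pair of periods, so $\bar r\le1$.

The sharp criterion $D$ can therefore be estimated at rate $n^{-1/2}$, for any fixed number of periods and instruments. The conclusion persists if each summand involves up to three next-period variables, such as consumption, hours and a household-specific return.

### 4.2 A moment with no low-dimensional summary

Let $T=2$, and let $x=(x_0,\dots,x_J)$ and $y=(y_0,\dots,y_J)$ have blocks in $\mathbb R^3$, so that $d=3J+3$. Consider the squared residual
$$
\psi(x,y)=\|e\|^2,\qquad e=x_0-y_0+\sum_{j=1}^Jx_j\times y_j,
$$
where $\times$ is the cross product. The function $y\mapsto\nabla_{y_0}\psi(x,y)=-2e$ determines $x$ linearly. So $\psi$ does not factor smoothly through fewer than $d$ functions of $x$, and the same holds for $y$.

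On the other hand, $\nabla_x\psi=2(e,\,y_1\times e,\dots,y_J\times e)$. The mixed Hessian thus has rank $2J+3$ where $e\ne0$, and rank 3 where $e=0$. The rank drops exactly on the set where the cost is smallest. Corollary 1 still applies, and for $J\ge1$ it gives the rate $n^{-2/(2J+3)+o(1)}$. For $J=1$ this is $n^{-2/5+o(1)}$, compared with the dimension-based bounds $n^{-2/d}=n^{-1/3}$ and $n^{-1/d}=n^{-1/6}$.

## 5 Conclusion

For polynomial moment functions, the minimax exponent for the set of feasible moments is given by the cut formula (1). It can be computed from the model before any data are collected.

Several questions remain. We do not determine the factor $n^{o(1)}$ or the dependence of the constants on $T$. For nonpolynomial models with $r<\bar r$, our upper and lower exponents can differ. The lower bound uses discrete marginals, so it does not exclude faster rates under smooth densities. Finally, we assume that each marginal is sampled directly, which leaves out attriter distributions recovered from refreshment samples.

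## Appendix A. Proofs of theoretical results

### A.1 Rank of entrywise polynomials of the cost

Here $x=(x_1,\dots,x_a)$ and $y=(y_1,\dots,y_b)$ are lists of scalar variables, and $c_j=\partial c/\partial x_j$. A polynomial $c(x,y)$ has *rank at most $r$* if all minors of order $r+1$ of $(\partial c_j/\partial y_i)$ vanish identically. Over any field, the symbol $e^c$ is differentiated by the rule
$$
\partial_j(we^c)=(\partial w/\partial x_j+wc_j)\,e^c .
$$

We use the following theorem of Amitsur and Small (1978): *if $K$ is a division ring and $y_1,\dots,y_b$ are central indeterminates, then every simple left $K[y]$-module is finite-dimensional over $K$.*

**Lemma 1.** *Let $\mathbb F$ be a finitely generated field extension of $\mathbb Q$, and let $c\in\mathbb F[x,y]$. Suppose that $(c_j)_{j\in J}$ are algebraically dependent over $\mathbb F(x)$. Then $Le^c=0$ for some nonzero operator $L$ in $W=\mathbb F[x]\langle\partial_j:j\in J\rangle$.*

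Note that $L$ does not involve $y$.

*Proof.* Choose a nonzero polynomial $H=\sum_\alpha H_\alpha(x)\xi^\alpha$ that vanishes at $\xi=(c_j)_{j\in J}$.

*Step 1: a finite system of equations.* The ring $W$ is a Noetherian domain, so it has a division ring of fractions $K$. Let $I$ be the left ideal of $K[y]$ generated by $\partial_j-c_j$, $j\in J$.

Suppose first that $1=\sum_jQ_j(\partial_j-c_j)$ with $Q_j\in K[y]$. Choose a nonzero $L\in W$ such that every $LQ_j$ lies in $W[y]$. Then $L=\sum_jLQ_j(\partial_j-c_j)$ annihilates $e^c$. It therefore suffices to show that $I$ cannot be proper.

If $I$ is proper, take the quotient of $K[y]$ by a maximal left ideal containing it. By the Amitsur–Small theorem, this quotient is a space $K^h$ of row vectors, with $h$ finite. Each $y_i$ acts by right multiplication by a matrix $Y_i$ over $K$. Let $z\ne0$ be the class of 1. Writing $c_j=\sum_\beta c_{j\beta}(x)y^\beta$, we have
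$$
Y_iY_l=Y_lY_i,\qquad \partial_j\,z=\sum_\beta c_{j\beta}\,z\,Y^\beta\quad(j\in J). \tag{2}
$$
Here $\partial_jz$ means left multiplication by the element $\partial_j$ of $K$.

*Step 2: reduction modulo a prime.* Fix a transcendence basis $\tau$ of $\mathbb F$. For a prime $q$, extend the $q$-adic valuation to $\mathbb Q(\tau)$ by assigning to a polynomial the smallest valuation of its coefficients. Extend it further to a valuation $v$ of the finite extension $\mathbb F$. A fixed nonzero element of $\mathbb F$ has valuation zero for all large $q$. Indeed, it and its inverse satisfy fixed monic equations over $\mathbb Q(\tau)$, whose coefficients have nonnegative valuation for large $q$.

For an element of $W$, let $v$ be the smallest valuation of its coefficients in the basis $x^\alpha\partial^\beta$. Let $\bar W$ be the algebra with the same basis and commutation rules over the residue field. It is a domain, because its associated graded ring is a polynomial ring. Hence $v(AB)=v(A)+v(B)$ on $W$. As for any Ore domain, $v$ then extends to a valuation of $K$ by $v(A^{-1}B)=v(B)-v(A)$. The residue ring
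$$
\bar K=\{v\ge0\}/\{v>0\}
$$
is a division ring of characteristic $q$ that contains $\bar W$.

Take $q>\deg c$ so large that all nonzero entries of $z$ and the $Y_i$, and all nonzero coefficients of $c$ and $H$, have valuation zero. Then (2) remains true after reduction. So $\bar K^h$ is a left $\bar K[y]$-module with a vector $\bar z\ne0$ such that $\partial_j\bar z=\bar c_j\bar z$. Also $\bar H\ne0$.

*Step 3: contradiction.* For any polynomial $w(x,y)$,
$$
\partial_j(w\bar z)=(\partial w/\partial x_j+w\bar c_j)\,\bar z .
$$
Iterating gives
$$
\partial_j^q\bar z=\sum_{\mathcal P}\ \prod_{B\in\mathcal P}\frac{\partial^{|B|}\bar c}{\partial x_j^{|B|}}\ \bar z,
$$
where $\mathcal P$ runs over the set partitions of $\{1,\dots,q\}$. Cyclic shifts preserve each term. Since $q$ is prime, every orbit has size $q$, except for the partition into singletons and the partition with one block. The latter contributes zero because $q>\deg c$. Thus
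$$
\partial_j^q\bar z=\bar c_j^{\,q}\,\bar z .
$$
In characteristic $q$, each $\bar c_j^{\,q}$ commutes with every $\partial_i$, and taking $q$-th powers of polynomials is additive. Therefore
$$
\Big(\sum_\alpha\bar H_\alpha^{\,q}\,\partial^{q\alpha}\Big)\bar z=\bar H\big(x,(\bar c_j)_{j\in J}\big)^q\,\bar z=0 .
$$
The operator on the left is a nonzero element of $\bar W$, so it is invertible in $\bar K$. This contradicts $\bar z\ne0$. ∎

**Proposition 1.** *Let $c(x,y)$ be a real polynomial of degree at most $m$ and rank at most $r$. Take any points $x^i\in\mathbb R^a$ and $y^j\in\mathbb R^b$, any reals $f_i$ and $g_j$, and any univariate polynomial $P$ of degree at most $k$, where $k\ge1$. Then*
$$
\operatorname{rank}\big[P\big(c(x^i,y^j)-f_i-g_j\big)\big]_{ij}\le C\,k^{r+2},
$$
*where $C$ depends only on $a$, $b$ and $m$.*

*Proof.* We may assume $r\le a$. Put $B_\alpha(x,y)=e^{-c}\partial_x^\alpha e^c$, which is a polynomial.

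*Step 1: counting derivatives.* First let $c$ have coefficients in a field $\mathbb F$ as in Lemma 1. By the Jacobian criterion, any $r+1$ of the $c_j$ are algebraically dependent over $\mathbb F(x)$. Lemma 1 gives an operator $L_J$ for each set $J$ of size $r+1$. Let $E\ge1$ exceed the orders of all these operators.

Order multi-indices by total degree and then lexicographically. Suppose that $\alpha_j\ge E$ for all $j$ in such a set $J$, and let $\beta$ be the leading multi-index of $L_J$. The identity $\partial^{\alpha-\beta}L_Je^c=0$ expresses $B_\alpha$ as an $\mathbb F(x)$-linear combination of earlier polynomials $B_{\alpha'}$. So the $B_\alpha$ with $|\alpha|\le k$ are spanned over $\mathbb F(x)$ by those for which at most $r$ coordinates of $\alpha$ reach $E$. There are at most $\binom arE^{a-r}(k+1)^r\le C_1k^r$ of these.

Form the matrix whose rows list the coefficients in $y$ of $B_\alpha$, $|\alpha|\le k$. Its minors of order greater than $C_1k^r$ vanish identically in $x$, and in particular at $x=0$.

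*Step 2: uniformity in $c$.* The rank condition on polynomials of degree at most $m$ is given by an ideal in the ring $R$ of rational polynomials in their coefficients. This ideal has finitely many minimal primes $\mathfrak p$. Apply Step 1 to the generic polynomial over each field $\operatorname{Frac}(R/\mathfrak p)$, and take the largest $C_1$. The minors above, at $x=0$, are elements of $R$ that lie in every $\mathfrak p$. Each real zero of the ideal is a zero of some $\mathfrak p$. Hence, for every real $c$ in the statement,
$$
\dim\operatorname{span}\{B_\alpha(0,\cdot):|\alpha|\le k\}\le C_1k^r. \tag{3}
$$

*Step 3: powers of $c$.* By absorbing $c(0,y^j)$ into $g_j$, assume that $c(0,y)=0$. Let $E_\lambda(x,y)$ be the Taylor polynomial of $e^{\lambda c}$ in $x$ at the origin, of order $mk$. Apply (3) to $\lambda c$. For each $\lambda$, the functions $E_\lambda(x,\cdot)$, $x\in\mathbb R^a$, then lie in a space of dimension at most $C_1(mk)^r$.

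The power $c^l$ vanishes to order $l$ at $x=0$ and has degree at most $ml$. So $E_\lambda$ is a polynomial in $\lambda$ of degree at most $mk$, and its coefficient of $\lambda^l$ is $c^l/l!$ for $l\le k$. Interpolating at $mk+1$ values of $\lambda$ shows that all functions $c(x,\cdot)^l$ with $l\le k$ lie in one space $U$ of dimension $O(k^{r+1})$. Every row of the matrix in the statement is a combination of the vectors $(w(y^j)g_j^l)_j$, where $w\in U$ and $0\le l\le k$. ∎

### A.2 Separated matchings and entropy

Let $c$ be a function on a product $\mathcal U\times\mathcal V$ of boxes. A *$\delta$-separated matching* consists of pairs $(x^i,y^i)\in\mathcal U\times\mathcal V$ and reals $f_i,g_i$ such that $G_{ij}=c(x^i,y^j)-f_i-g_j$ satisfies
$$
G_{ii}=0,\qquad G_{ij}\ge\delta\quad(i\ne j).
$$
Let $N_c(\delta)$ be the largest possible number of pairs.

**Proposition 2.** *Let $c$ be as in Proposition 1, with $|c|\le M$ on $\mathcal U\times\mathcal V$. For $\gamma>0$ and $0<\delta\le1$,*
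$$
N_c(\delta)\le C\,\delta^{-r/2-\gamma}, \tag{4}
$$
*where $C$ depends only on $a$, $b$, $m$, $M$ and $\gamma$.*

*Proof.* Assume $M\ge1$, and take a matching of size $N\ge2$. The numbers $f_i,g_i$ cancel in $G_{ij}+G_{ji}-G_{ii}-G_{jj}$, so $G_{ij}\le4M$.

Fix an integer $\ell\ge1$. Let $c^{\oplus\ell}$ be the sum of $\ell$ copies of $c$ in separate variables. It has degree at most $m$ and rank at most $\ell r$. The product matching for $c^{\oplus\ell}$ has size $N^\ell$, and its off-diagonal entries lie in $[\delta,4\ell M]$.

The Chebyshev polynomial of degree $k$, rescaled to this interval and normalized by $P(0)=1$, satisfies
$$
|P|\le2\exp\big(-2k\sqrt{\delta/(4\ell M)}\big)\quad\text{on }[\delta,4\ell M].
$$
Take $k=\lceil\sqrt{4\ell M/\delta}\,\log(2N^\ell)\rceil$, so that this bound is at most $N^{-\ell}$. Applying $P$ entrywise gives a strictly diagonally dominant matrix, which has rank $N^\ell$. Proposition 1 yields $N^\ell\le C_\ell k^{\ell r+2}$, and hence
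$$
N\le C_\ell'\big(\delta^{-1/2}\log N\big)^{r+2/\ell}.
$$
Take $\ell$ large, and absorb the logarithm into a small power of $N$. ∎

**Lemma 2.** *Let $G(x,y)=c(x,y)-f(x)-g(y)$, with $c$, $f$ and $g$ continuous. Suppose that $G(X,Y)=0$ almost surely, and let $(X',Y')$ be an independent copy of $(X,Y)$. Then*
$$
\Pr\big(G(X,Y')<\delta\big)\ge\frac1{4N_c(\delta)}.
$$

*Proof.* Put $N=N_c(\delta)$, and draw $2N$ independent copies. Call an ordered pair $i\ne j$ bad if $G(X^i,Y^j)<\delta$. Deleting one index from each bad pair leaves a separated matching, so there are always at least $N$ bad pairs. Their expected number is at most $4N^2\Pr(G(X,Y')<\delta)$. ∎

Write $\mathcal H(\delta,\mathcal F)$ for the logarithm of the covering number of a class $\mathcal F$ in the supremum norm.

**Lemma 3.** *Let $c$ be Lipschitz on a product of unit cubes. Let $\mathcal C$ consist of the functions $F(x)=\inf_y\{c(x,y)-g(y)\}$, with $g$ bounded, for which $F(0)=0$. For $0<\delta\le1$,*
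$$
\mathcal H(C\delta,\mathcal C)\le C\,N_c(\delta)\log^2(2/\delta),
$$
*where $C$ depends only on the dimensions, $\|c\|_\infty$ and the Lipschitz constant.*

*Proof.* Replacing $g$ by $\inf_x\{c(x,\cdot)-F(x)\}$ leaves $F$ unchanged. So we may take $g$ continuous, with $|g|\le3\|c\|_\infty$. Then $G=c-F-g\ge0$, and for each $x$ there is a point $y(x)$ with $G(x,y(x))=0$.

Take a $\delta$-net $\mathcal N$ of the first cube, of size polynomial in $1/\delta$. Apply Lemma 2 with $X$ uniform on a nonempty subset of $\mathcal N$ and $Y=y(X)$. It gives a single $y$ such that $G(x,y)<\delta$ on a fraction at least $1/(4N_c(\delta))$ of that subset. Remove these points and repeat. After at most $1+4N_c(\delta)\log|\mathcal N|$ choices $y^j$, the net is exhausted.

The function $\min_j\{c(\cdot,y^j)-g(y^j)\}$ is within $\delta$ of $F$ on the net, and within $C\delta$ everywhere. Rounding each $y^j$ and $g(y^j)$ to a $\delta$-grid proves the claim. ∎

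### A.3 Proof of Theorem 1

For a cost $c$ on $\mathcal X$, let $\mathcal F_s(c)$ consist of the functions
$$
f(x_s)=\inf_{x_{-s}}\Big\{c(x)-\sum_{t\ne s}f_t(x_t)\Big\}, \tag{5}
$$
with bounded $f_t$, for which $f(0)=0$. They are Lipschitz, with oscillation at most $2\|c\|_\infty$. Let $\mathcal F_s$ be the union of these classes over the costs $c=u'\phi(\cdot,\theta)$, for $u\in\mathbb B$ and $\theta\in\Theta$.

*Step 1: duality.* By Kellerer (1984), $c_\theta(u)$ is the supremum of $\sum_t\int f_t\,d\mu_t$ over continuous functions with $\sum_tf_t\le c$. Replace each potential in turn by the right side of (5). This preserves feasibility and cannot lower the objective. So each potential may be taken in its class $\mathcal F_s$, up to an additive constant. The same holds for $\hat\mu$. Hence
$$
\sup_{u,\theta}|\hat c_\theta(u)-c_\theta(u)|\le\Delta_n:=\sum_{s=1}^T\sup_{f\in\mathcal F_s}\Big|\int f\,d(\hat\mu_s-\mu_s)\Big|. \tag{6}
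$$

*Step 2: a partition into cuts of low rank.* Fix $c=u'\phi(\cdot,\theta)$ and $s$. Choose $x^*$ at which all the ranks $\rho_c(S;\cdot)$ are maximal, and put $\rho(S)=\rho_c(S;x^*)$. The cut-rank function of a symmetric matrix is symmetric and submodular (Oum and Seymour, 2006). Applying submodularity to $A$ and $B^c$ gives
$$
\rho(A\setminus B)+\rho(B\setminus A)\le\rho(A)+\rho(B). \tag{7}
$$

By (1), each $t\ne s$ lies in a set $B$ with $s\notin B$ and $\rho(B)\le r$. Among all covers of $[T]\setminus\{s\}$ by such sets, choose one with the smallest total cardinality. If two members $A$ and $B$ intersected, (7) would let us replace $A$ by $A\setminus B$, or $B$ by $B\setminus A$. This would lower the total cardinality. So the cover is a partition $B_1,\dots,B_J$, and $\rho_c(B_j;x)\le r$ for all $j$ and $x$.

*Step 3: entropy.* Take $f$ as in (5), and put $F_j=\sum_{t\in B_j}f_t$. For $j=1,\dots,J$ in turn, replace $F_j$ by
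$$
x_{B_j}\mapsto\inf_{x_{B_j^c}}\Big\{c(x)-f(x_s)-\sum_{i\ne j}F_i(x_{B_i})\Big\}.
$$
Each replacement weakly raises $F_j$ and preserves $f+\sum_jF_j\le c$. The first property gives $\inf_{x_{-s}}\{c-\sum_jF_j\}\le f$, and the second gives the reverse inequality. Thus the final functions satisfy
$$
f=\inf_{x_{-s}}\Big\{c-\sum_jF_j\Big\}. \tag{8}
$$

Because the sets $B_j$ are disjoint, each final $F_j$ belongs, up to a constant, to the class of Lemma 3 for the cut $(B_j,B_j^c)$. Proposition 2 applies to that cut. The right side of (8) is 1-Lipschitz in each $F_j$, and the total constant is fixed by $f(0)=0$. So for every $\gamma>0$,
$$
\mathcal H(\delta,\mathcal F_s(c))\le C\delta^{-r/2-\gamma},
$$
uniformly in $(u,\theta)$.

If $\|c-\tilde c\|_\infty\le\delta$, then every member of $\mathcal F_s(c)$ is within $2\delta$ of $\mathcal F_s(\tilde c)$. A net of $\mathbb B\times\Theta$ therefore adds only $O(\log(2/\delta))$ to the entropy, and the same bound holds for $\mathcal F_s$.

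*Step 4: chaining.* Dudley's entropy bound (see the proof of Theorem 2.2 in Hundrieser, Staudt and Munk, 2024) gives
$$
\mathbb E\Delta_n\le C\inf_{0<\eta\le1}\Big\{\eta+n^{-1/2}\Big(1+\int_\eta^1\delta^{-r/4-\gamma/2}\,d\delta\Big)\Big\}.
$$
For $r\le3$ and small $\gamma$, the integral converges at zero and the bound is $O(n^{-1/2})$. For $r\ge4$, the choice $\eta=n^{-1/(r/2+\gamma)}$ gives a bound of order $\eta$. Since $\gamma$ is arbitrary,
$$
\sup_\mu\mathbb E\Delta_n\le C\,b_n(r,\gamma). \tag{9}
$$
Together with (6), this proves the theorem. ∎

### A.4 Proof of Theorem 2

**Lemma 4 (Max-flow min-cut).** *Let $Z_0$ have row blocks and column blocks numbered $0,\dots,J$, and let its diagonal block $j$ be $d_j\times d_j$ for $j\ge1$. Form $Z(Q)$ by adding a symmetric matrix $Q_j$ to diagonal block $j$, for each $j\ge1$. For all $Q$ outside a proper algebraic set,*
$$
\operatorname{rank}Z(Q)\ge\sum_{j=1}^Jd_j+\min_{I\subseteq[J]}\operatorname{rank}Z_0\big[\{0\}\cup I,\ \{0\}\cup([J]\setminus I)\big].
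$$

*Proof.* We use induction on $J$. The case $J=0$ is immediate. Choose $Q$ that maximizes the ranks of $Z=Z(Q)$ and all its submatrices simultaneously. This excludes only a proper algebraic set.

Let $v'Z=0$ and $Zw=0$. For every symmetric perturbation $E$ of block $J$, we must have $v_J'Ew_J=0$. Otherwise, in bases where $Z$ is an identity matrix bordered by zeros, perturbing by $\tau E$ creates a larger minor equal to $\tau v_J'Ew_J+O(\tau^2)$. This contradicts maximality. Taking $E=v_Jw_J'+w_Jv_J'$ shows that $v_J=0$ or $w_J=0$.

Consequently, either every right null vector vanishes on block $J$, or every left null vector does. In the first case, deleting column block $J$ lowers the rank by exactly $d_J$. The remaining matrix does not involve $Q_J$. Merge row block $J$ into row block 0, and apply the induction hypothesis. The second case is the transpose of the first. ∎

**Lemma 5.** *Let $c$ be $C^2$ near $\mathcal X$, with $r=r(c)\ge1$. Then there are indices $s\ne t$, a cube $\mathcal Z\subset\mathbb R^r$, Lipschitz maps $\xi_j:\mathcal Z\to\mathcal X_j$, Lipschitz functions $f_j$ on $\xi_j(\mathcal Z)$, and $\kappa>0$, with the following properties. The maps $\xi_s$ and $\xi_t$ are injective. The function $G=c-\sum_jf_j$, evaluated at $(\xi_1(z_1),\dots,\xi_T(z_T))$, satisfies*
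$$
G\ge\kappa\|z_s-z_t\|^2\ \text{ always},\qquad G\le\kappa^{-1}\|z_s-z_t\|^2\ \text{ if }z_j=z_t\text{ for all }j\ne s. \tag{10}
$$

*Proof.* Rank is lower semicontinuous, so the maximum in (1) is attained at an interior point $x^0$ and some pair $s,t$. Let $A=\nabla^2c(x^0)$ and $R=[T]\setminus\{s,t\}$. Apply Lemma 4 to the submatrix of $A$ with rows $\{s\}\cup R$ and columns $\{t\}\cup R$. The admissible $Q$ are dense, so we can choose a block diagonal $Q_R$ such that $A_{RR}+Q_R$ is positive definite and the Schur complement
$$
\Sigma=A_{st}-A_{sR}(A_{RR}+Q_R)^{-1}A_{Rt}
$$
has rank at least $r$. If $R$ is empty, $\Sigma=A_{st}$. By freezing all but $r$ coordinates of each of $x_s$ and $x_t$, we may assume that $\Sigma$ is square and invertible.

For $j\ne t$, put
$$
f_j(x_j)=\nabla_jc(x^0)'(x_j-x_j^0)-\tfrac12(x_j-x_j^0)'Q_j(x_j-x_j^0),
$$
where $Q_s$ is a large multiple of the identity. Then $c-\sum_{j\ne t}f_j$ is strongly convex in $x_{-t}$ on a product of small balls around $x^0$. Its gradient in $x_{-t}$ vanishes at $x^0$.

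By the implicit function theorem, for $x_t=z$ near $x_t^0$ it has a minimizer $\xi_{-t}(z)$ on this product, and $\xi_{-t}$ is $C^1$. Let $f_t(z)$ be the minimum, and put $\xi_t(z)=z$. Then $G$ is bounded above and below by positive multiples of $\|x_{-t}-\xi_{-t}(x_t)\|^2$.

Differentiating the first-order conditions and eliminating $x_R$ gives
$$
D\xi_s(x_t^0)=-\big\{A_{ss}+Q_s-A_{sR}(A_{RR}+Q_R)^{-1}A_{Rs}\big\}^{-1}\Sigma,
$$
which is invertible. So $\xi_s$ is bi-Lipschitz on a small cube $\mathcal Z$, and (10) follows. ∎

We now prove the theorem.

*Case $r(\theta)\le4$.* Choose a unit vector $u$ for which $c=u'\phi(\cdot,\theta)$ is nonconstant. There are two points that differ in a single block $s$ and have different costs. Make the other marginals point masses. Let $\mu_s$ be supported on the two values of block $s$, and give the first value probability $1/2$ or $1/2+\tau_n$, where $\delta_n\ll\tau_n\ll n^{-1/2}$. The total variation distance between the two sampling laws tends to zero. The two transport values differ by a fixed nonzero multiple of $\tau_n$. This proves the claim.

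*Case $r=r(\theta)\ge5$.* Choose a unit vector $u$ that attains $r(\theta)$, and apply Lemma 5. Fix an integer $k\ge1$.

*Step 1: two priors.* We construct symmetric laws $\nu_0,\nu_1$ on $[-1,1]$ that have the same first $k$ moments and satisfy
$$
\kappa\int|v|\,d\nu_1>\kappa^{-1}\int|v|\,d\nu_0. \tag{11}
$$
Let $L_0,\dots,L_k$ be the Lagrange polynomials for the nodes $0,1/k,\dots,1$. For small $\tau>0$, put $w_i=\{L_i(\tau)+L_i(-\tau)\}/2$. Then $w_0=1+O(\tau^2)$, and $w_i=O(\tau^2)$ for $i\ge1$.

Consider the signed measure with mass $1/2$ at each of $\pm\tau$ and mass $-w_i$ at $i/k$. It annihilates every polynomial of degree at most $k$. Its positive part has first absolute moment at least $\tau$, and its negative part has first absolute moment $O(\tau^2)$. Normalize and symmetrize the two parts, and fix $\tau$ small enough for (11).

*Step 2: the marginals.* Let $N=\lceil n^{1+2/k}\rceil$. Choose $2N$ points $z_i^\pm\in\mathcal Z$ at mutual distances at least $h$, with $\|z_i^+-z_i^-\|=h$ and $h\asymp N^{-1/r}$.

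For $j\ne s$, let $\mu_j$ be the image under $\xi_j$ of the uniform law on these points. Let $\mu_s$ give mass $(1\pm V_i)/(2N)$ to $\xi_s(z_i^\pm)$. The variables $V_1,\dots,V_N$ are i.i.d., either from $\nu_0$ or from $\nu_1$.

*Step 3: separation.* Up to a term that does not depend on $V$, the transport value is
$$
\frac1{2N}\sum_iV_i\big\{f_s(\xi_s(z_i^+))-f_s(\xi_s(z_i^-))\big\}+\min_{\pi\in\Pi(\mu)}\int G\,d\pi .
$$
The first term has mean zero and standard deviation $O(hN^{-1/2})=o(h^2)$.

Put $\bar V=(2N)^{-1}\sum_i|V_i|$. Under every coupling, the labels of $X_s$ and $X_t$ in $\mathcal Z$ differ with probability at least $\bar V$. This probability is attained by a coupling that gives all samples other than $s$ a common label and moves mass only within pairs. By (10),
$$
\kappa h^2\bar V\le\min_\pi\int G\,d\pi\le\kappa^{-1}h^2\bar V .
$$
By (11) and the law of large numbers, the transport values under the two priors lie, with probability tending to one, in two deterministic intervals separated by a fixed multiple of $h^2$.

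*Step 4: indistinguishability.* Only sample $s$ depends on $V$. The pair indices of its observations are uniform, whatever $V$ is. Suppose that no pair is drawn more than $k$ times. Then the mixture law of the signs, given the indices, depends only on the first $k$ moments of the prior. The total variation distance between the two mixtures is therefore at most
$$
N\binom n{k+1}N^{-k-1}\le n^{k+1}N^{-k}\le\frac1n .
$$

For $k$ large, $h^2\asymp n^{-(2/r)(1+2/k)}$ is of larger order than $\delta_n$. Thresholding an estimator between the two intervals gives a test between the mixtures. The two error probabilities of any such test sum to at least $1-o(1)$. So under one of the priors, the estimation error exceeds $\delta_n$ with probability at least $1/2-o(1)$. ∎

### A.5 Proof of Theorem 3

Fix $(u,\theta)$. Let $\bar\rho(S)$ be the largest cut rank of $u'\phi(\cdot,\theta)$ over $x\in\mathcal X$ and over links of degree at most two. The Hessian at a point depends on the links only through their second-order Taylor polynomials at the relevant arguments. So every choice of smooth links has cut ranks at most $\bar\rho(S)$, and $r\le\bar r$.

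The Hessian entries are polynomial in $x$ and in the coefficients of the quadratic links. Hence one choice attains all the values $\bar\rho(S)$ at once. Step 2 of Appendix A.3 then gives a partition with $\bar\rho(B_j)\le\bar r$ for all $j$.

It remains to prove (4) for $c=u'\phi(\cdot,\theta)$ on each of these cuts, with $\bar r$ in place of $r$. Fix an integer $m$, and divide $\mathcal X$ into cubes of side $\eta$. On each cube, replace every link by its Taylor polynomial of order $m$, taken at the arguments that arise at the center of the cube.

The resulting cost $\tilde c$ is a polynomial whose degree is bounded in terms of $m$ and the specification. Its rank across the cut is at most $\bar r$. It agrees with $c$ to order $m$ at the center, so $|c-\tilde c|\le C_m\eta^{m+1}$ on the cube. By compactness, $C_m$ is uniform in the center and in $(u,\theta)$.

Choose $\eta\asymp\delta^{1/(m+1)}$ so that this error is at most $\delta/4$. Consider the pairs of a $\delta$-separated matching for $c$ that lie in one cube. After adjusting the $g_j$ to restore a zero diagonal, they form a $\delta/2$-separated matching for $\tilde c$. Proposition 2 gives
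$$
N_c(\delta)\le C\,\delta^{-\sum_td_t/(m+1)}\,\delta^{-\bar r/2-\gamma}.
$$
Since $m$ is arbitrary, (4) holds with $\bar r$. The rest of Appendix A.3 uses only boundedness and Lipschitz continuity of $\phi$. So (9) holds with $\bar r$, and this is the only input from Assumption 1 to Theorem 1 and Theorem 5(i)–(ii). ∎

### A.6 Proof of Theorem 4

Write $c=u'\phi(\cdot,\theta)$, with $|c|\le M$. We use standard entropic duality for continuous costs on compact spaces (Nutz, 2022). For $\varepsilon>0$, the regularized value is
$$
\sup_{g\text{ continuous}}\Big\{\int g\,d\mu_2+\int Sg\,d\mu_1\Big\},\qquad Sg(x)=-\varepsilon\log\int e^{\{g(y)-c(x,y)\}/\varepsilon}\,d\mu_2(y).
$$
There are optimal continuous potentials $f=Sg$ and $g$. Each has oscillation at most $2M$, and $\iint e^{(f+g-c)/\varepsilon}\,d\mu_1\,d\mu_2=1$.

**Part (i).** Suppose that $\mu_2$ has finitely many atoms $y^j$, with masses $w_j$. Let $\zeta_j$ be independent standard Gumbel variables, centered to have mean zero. The logit formula, used for matching models by Galichon and Salanié (2022), gives
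$$
Sg(x)=\mathbb E\min_j\big\{c(x,y^j)-g(y^j)-\varepsilon\log w_j-\varepsilon\zeta_j\big\}.
$$
Each minimum belongs to $\mathcal F_1$ up to a constant: in (5), take $f_2$ sufficiently negative off the atoms. Hence
$$
\Big|\int Sg\,d(\hat\mu_1-\mu_1)\Big|\le\sup_{f\in\mathcal F_1}\Big|\int f\,d(\hat\mu_1-\mu_1)\Big|.
$$
Weak approximation by discrete laws and bounded convergence extend this to every $\mu_2$. Changing one marginal at a time shows that $|\hat c_{\theta,\varepsilon}(u)-c_{\theta,\varepsilon}(u)|\le\Delta_n$. The case $\varepsilon=0$ is (6). Now use (9).

**Part (ii), upper bound.** Let $\varepsilon\le1$. Let $\pi_0$ be an unregularized optimal plan, with optimal continuous potentials $f_0,g_0$ of oscillation at most $2M$. Put
$$
G=c-f_0-g_0,\qquad A=\frac{f-f_0}\varepsilon,\qquad B=\frac{g-g_0}\varepsilon,\qquad\beta=\int(A+B)\,d\pi_0 .
$$
The bias equals $\varepsilon\beta$.

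The oscillation of $A+B$ is at most $8M/\varepsilon$, so $\pi_0(A+B\ge\beta-1)\ge(1+8M/\varepsilon)^{-1}$. Split this event according to the integer part of $A$, which takes $O(1/\varepsilon)$ values. We obtain an integer $a$ and an event $\mathcal E$ with $\pi_0(\mathcal E)\ge\varepsilon^2/C$, on which $A\ge a$ and $B\ge\beta-2-a$.

The marginals of $\pi_0(\cdot\mid\mathcal E)$ are dominated by $\mu_1/\pi_0(\mathcal E)$ and $\mu_2/\pi_0(\mathcal E)$. Applying Lemma 2 to this conditional law gives
$$
1=\iint e^{A+B-G/\varepsilon}\,d\mu_1\,d\mu_2\ge\frac{\pi_0(\mathcal E)^2\,e^{\beta-3}}{4N_c(\varepsilon)}.
$$
Thus $\beta\le\log N_c(\varepsilon)+4\log(1/\varepsilon)+C$.

Apply this inequality to $c^{\oplus\ell}$, with marginals $\mu_1^{\otimes\ell}$ and $\mu_2^{\otimes\ell}$. Both transport values are multiplied by $\ell$: product plans give one inequality, and sums of optimal potentials give the other. By Proposition 2,
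$$
\ell\beta\le(\ell r/2+5)\log(1/\varepsilon)+C_\ell,
$$
uniformly in $(\mu,u,\theta)$. Divide by $\ell\log(1/\varepsilon)$, let $\varepsilon\downarrow0$, and then let $\ell\to\infty$.

**Part (ii), lower bound.** The bias is nonnegative, which settles the case $r=0$. Otherwise choose $(u,\theta)$ that attain $r$, and apply Lemma 5. Take $N\asymp h^{-r}$ points of $\mathcal Z$ at mutual distances at least $h$. Let $\mu_j$ be the image of their uniform law under $\xi_j$.

The diagonal coupling has $\int G\,d\pi=0$. By the variational formula for relative entropy and (10), the bias is at least
$$
-\varepsilon\log\iint e^{-G/\varepsilon}\,d\mu_1\,d\mu_2\ge-\varepsilon\log\big(N^{-1}+e^{-\kappa h^2/\varepsilon}\big).
$$
With $\kappa h^2=r\varepsilon\log(1/\varepsilon)$, the right side is $(r/2-o(1))\,\varepsilon\log(1/\varepsilon)$. ∎

### A.7 Proof of Theorem 5

The extended potentials satisfy $\sum_t\hat f_t\le\hat u'\phi(\cdot,\theta)$ on $\mathcal X$, and they remain optimal for the first halves. Each belongs to $\mathcal F_t$ up to a constant, and so has oscillation at most $2M$.

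**Part (i).** Condition on the first halves. If $\theta\in\Theta_I$, weak duality bounds the conditional mean of $S_n(\theta)$:
$$
\sum_t\int\hat f_t\,d\mu_t\le c_\theta(\hat u)\le D(\theta)=0 .
$$
The statistic is a sum of $Tn/2$ independent terms, each with range at most $4M/n$. By Hoeffding's inequality, the rejection probability is at most $\exp\{-nq_n^2/(4TM^2)\}=\alpha$.

**Part (ii).** Let $\Delta'$ and $\Delta''$ be the quantity in (6) for the first and second halves. Let $\hat D'$ be the empirical criterion for the first halves. For all $\theta$,
$$
S_n(\theta)\ge\hat D'(\theta)-\Delta'-\Delta''\ge D(\theta)-2\Delta'-\Delta''.
$$
So $D\le q_n+2\Delta'+\Delta''$ on $\mathrm{CR}_n$, and (9) completes the proof.

**Part (iii).** Take $u$ from Theorem 2, and let $\theta^*$ minimize $u'\theta$ over $\Theta_I$. Then $u'\theta^*=\min_\pi\mathbb E_\pi[u'\psi]$, which differs from the target in Theorem 2 by a known constant.

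Suppose that $R_n$ contains $\theta^*$ and lies within $\delta_n$ of $\Theta_I$. Then $\inf_{\theta\in R_n}u'\theta$ estimates $u'\theta^*$ to within $\delta_n$. The first condition fails with probability at most $\alpha$ for every $\mu$. By Theorem 2, the second must fail with probability at least $1/2-\alpha-o(1)$ for some $\mu$. ∎
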